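\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Tracking Bound for the Adversarial Bandit Problem with Multiple Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the adversarial bandit problem in which $m$ of $K$ arms are played in each of $T$ rounds. Vural, Gokcesu, Gokcesu and Kozat showed that their algorithm \textit{Exp3.MSP} has regret $\tilde O(\sqrt{mSKT})$, with high probability, against switching strategies with $S$ segments. We give a short elementary proof. It rests on the observation that uniform exploration pays for the curvature of the exponential update, separately for every arm and round. The weights therefore leave no second-order term to control, and neither an expert advice theorem nor a Freedman-type inequality is needed. We keep the original confidence level, lower the leading constant from $6$ to $5$, and remove the additive term. We also correct a misprint in the exploration rate and show that the correction is necessary.
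\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Preliminaries}
The adversarial multi-armed bandit \cite{Auer} is a basic model of learning from limited feedback. In its multiple-play version (MAB-MP), the learner picks a set of $m$ out of $K$ arms, called an $m$-arm, in each round. It sees the gain of every arm that it picks and collects their sum. Filling $m$ advertisement slots on a page is a typical application.

When the environment changes, a natural benchmark is a strategy that divides the $T$ rounds into $S$ segments and uses one $m$-arm on each. The main theorem of Vural et al.\ \cite[Theorem IV.1]{Vural}, together with its efficient form \cite[Theorem IV.2]{Vural}, says that \textit{Exp3.MSP} loses only $\tilde O(\sqrt{mSKT})$ to this benchmark with high probability, at a cost of $O(K\log K)$ per round. Here $\tilde O$ hides logarithmic factors.

Our purpose is to prove that theorem more simply. The usual analysis of such an algorithm applies $e^z\le 1+z+z^2$ and then works to remove the accumulated squares. It also drops the exploration term when it compares the weight of an arm with its probability. We retain that term, which supplies a factor $1-z$, and use
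\begin{equation}\label{eq:key}
(1-z)(e^z-1)\le z .
\end{equation}
This is a rearrangement of $1-z\le e^{-z}$, and it has no remainder.

\subsection{Prior Art and Comparison}
Against a fixed $m$-arm, expected regret $\tilde O(\sqrt{mKT})$ was obtained by Uchiya et al.\ \cite{Uchiya} and Kale et al.\ \cite{Kale}, and Audibert et al.\ \cite{ABL} removed the logarithm. Zhou and Tomlin \cite{Zhou} combined the weight capping of \cite{Uchiya} with the optimistic estimates of \textit{Exp3.P} \cite{Auer}. Their bound holds with high probability but has a larger power of $m$, as does the tracking bound of Gy\"orgy et al.\ \cite{Gyorgy}. The recent high-probability bounds of \cite{BCC} concern a fixed $m$-arm and feedback that reveals only the total.

The proof in \cite{Vural} begins with an inequality for an expert advice algorithm, \textit{Exp4.MP}. Its second-order term is split into a gain part and a bonus part, and the gain part is charged to an auxiliary set of $m$ experts with the largest optimistic estimate. The inequality is then applied to $K^T$ experts and combined with the Freedman-type bound of \cite{Beyg}. Finally, the resulting algorithm is identified with \textit{Exp3.MSP}. Roux et al.\ \cite{Roux} reprove a bound for \textit{Exp4.MP}, also through \cite{Beyg}. We know of no other proof of the tracking theorem.

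The shortest related arguments that we know treat $m=1$. Bubeck and Cesa-Bianchi \cite[Section 3.2]{BCB} analyze \textit{Exp3.P} with an elementary moment bound, and absorb the second-order term into the largest estimated gain. Neu \cite{Neu} uses implicit exploration to improve the tracking bound of Audibert and Bubeck \cite{AB}. His algorithm is different and has a smaller leading constant than ours. His method also retains a second-order term, and applies concentration a second time to bound the sum of all the estimates. Inequality \eqref{eq:key} makes both the absorption and the second concentration step unnecessary, for every $m$.

We have not seen this cancellation in earlier analyses. Our other ingredients are known. The moment bound is that of \cite[Lemma 3.1]{BCB}, the accounting for capped arms comes from \cite{Uchiya}, and following the shared weights along one sequence of arms goes back to Herbster and Warmuth \cite{HW} (see also \cite{CGLS}). We prove each of them where it is used.

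\subsection{Contributions}
\begin{itemize}
\item We prove the tracking theorem of \cite{Vural} directly on the $K$ weights of \textit{Exp3.MSP}, using \eqref{eq:key}, one telescoping product and one application of Markov's inequality.
\item The resulting bound is slightly smaller than the original. It holds against adaptive adversaries, for all strategies with at most $S$ segments at once.
\item We show that the exploration rate printed in \cite[Theorem IV.1]{Vural} lacks a factor $\sqrt S$. The proof in \cite{Vural} requires this factor, and the statement is false without it.
\end{itemize}

\subsection{Organization of the Paper}
Section \ref{sec:prob} fixes the notation. Section \ref{sec:share} recalls the algorithm and bounds its regret for general parameters. Section \ref{sec:switch} deduces the tracking theorem, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

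\section{Problem Description}\label{sec:prob}
Write $[K]=\{1,\dots,K\}$. We take $1\le m<K$, since there is no regret when $m=K$. In round $t$, the adversary fixes gains $x_j(t)\in[0,1]$ for $j\in[K]$, which may depend on earlier rounds. The learner then draws an $m$-arm $U(t)\subset[K]$ and observes $x_j(t)$ for $j\in U(t)$. We let $\E_t$ denote expectation given everything that precedes this draw, including the gains of round $t$.

A \emph{strategy} is a sequence $M=(M(1),\dots,M(T))$ of $m$-arms, and a \emph{path} is a sequence $s\in[K]^T$ of single arms. For any array $f_j(t)$, put
\[
f[M]=\sum_{t=1}^T\sum_{j\in M(t)}f_j(t),\qquad f[s]=\sum_{t=1}^T f_{s_t}(t).
\]
In particular, the learner gains $x[U]$. We split a strategy $M$ into $m$ paths, the $i$th of which visits the $i$th smallest element of $M(t)$ in round $t$. These \emph{paths of $M$} switch only when $M$ does, and their totals $f[s]$ add up to $f[M]$.

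A strategy has $S$ segments if $M(t+1)\ne M(t)$ for exactly $S-1$ values of $t$. We bound the regret
\[
R_S(T)=\max_M\; x[M]-x[U],
\]
where $M$ ranges over the strategies with at most $S$ segments. In \cite{Vural}, $S$ is the number of segments of the best of all strategies, so the regret studied there is a special case.

\section{MAB-MP with Weight Sharing}\label{sec:share}
\begin{algorithm}[t]
\small
\caption{Exp3.MSP \cite{Vural}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\gamma\in(0,1)$, $\beta\in[0,1]$, $b>0$
\STATE Set $\eta=\frac{m\gamma}{2K}$, $\theta=\frac{1/m-\gamma/K}{1-\gamma}$ and $v_j(1)=\frac1K$ for all $j$
\FOR{$t=1$ \TO $T$}
\STATE If $\max_j v_j(t)<\theta$, set $\alpha_t=\infty$. Otherwise, choose $\alpha_t>0$ with $\alpha_t=\theta\sum_j\min\{v_j(t),\alpha_t\}$
\STATE $v'_j(t)=\min\{v_j(t),\alpha_t\}$, \ $U_0(t)=\{j:v_j(t)\ge\alpha_t\}$
\STATE $p_j(t)=m\big((1-\gamma)v'_j(t)/\sum_l v'_l(t)+\gamma/K\big)$
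\STATE Play an $m$-arm $U(t)$ with marginals $p_j(t)$, using DepRound
\STATE $\hat x_j(t)=\ind_{j\in U(t)}\,x_j(t)/p_j(t)$
\STATE $g_j(t)=\ind_{j\notin U_0(t)}\big(\hat x_j(t)+b/p_j(t)\big)$
\STATE Compute $v(t+1)$ by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} restates \textit{Exp3.MSP} with the learning rate $\eta=m\gamma/(2K)$ of \cite{Vural}. Our $b$ is written $c/\sqrt{KT}$ there. The algorithm keeps a probability vector $v(t)$ of arm weights. It caps the weights of the arms in a set $U_0(t)$ so that no marginal $p_j(t)$ exceeds one, draws $U(t)$, and forms optimistic gain estimates $g_j(t)\ge0$. It then sets
\begin{equation}\label{eq:update}
\begin{aligned}
v_j(t+1)&=\frac1{Z_t}\sum_{i=1}^K v_i(t)e^{\eta g_i(t)}P(i,j),\\
Z_t&=\sum_{i=1}^K v_i(t)e^{\eta g_i(t)},
\end{aligned}
\end{equation}
where $P(i,i)=1-\beta$ and $P(i,j)=\beta/(K-1)$ for $i\ne j$. Appendix \ref{appa} recalls why a round is well defined and takes $O(K\log K)$ time.

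We need only two properties of the capping:
\begin{gather}
U_0(t)\subseteq U(t),\label{eq:capped}\\
(1-\gamma)m\,v_j(t)\le p_j(t)-2\eta\quad\text{for }j\notin U_0(t).\label{eq:floor}
\end{gather}
The first holds because a capped arm has $p_j(t)=m((1-\gamma)\theta+\gamma/K)=1$. The second holds because an uncapped arm has $v'_j(t)=v_j(t)$, while $\sum_l v'_l(t)\le1$ and $m\gamma/K=2\eta$.

The stochastic matrix $P$ defines a distribution on paths,
\[
\pi(s)=\frac1K\prod_{t=1}^{T-1}P(s_t,s_{t+1}).
\]
The next theorem bounds the regret against any strategy whose paths are not too unlikely under $\pi$.

\begin{theorem}\label{thm:general}
Let $b,\varepsilon\in(0,1]$ and $C\ge0$. With probability at least $1-\varepsilon$, Exp3.MSP satisfies
\begin{equation}\label{eq:general}
x[M]-x[U]\le\gamma mT+\frac{2KC}{\gamma}+bKT+\frac mb\Big(C+\ln\frac1\varepsilon\Big)
\end{equation}
simultaneously for all strategies $M$ whose $m$ paths each have $\pi(s)\ge e^{-C}$.
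\end{theorem}
\begin{proof}
Given in Appendix \ref{appb}.
\end{proof}

\begin{remark}
For a fixed $m$-arm, take $\beta=0$, $C=\ln K$, $\varepsilon=\delta$, $\gamma=\sqrt{K\ln K/(mT)}$ and $b=\sqrt{m\ln(K/\delta)/(KT)}$. Then \eqref{eq:general} gives regret at most $5\sqrt{mKT\ln(K/\delta)}$, which is the rate of \cite[Remark III.1]{Vural}. If $\gamma\ge1$ or $b>1$, this quantity exceeds $mT$ and bounds the regret of any learner.
\end{remark}

\section{Competing Against Switching Strategies}\label{sec:switch}
We now tune the parameters for $S$ segments. Let $2\le S\le T$ and $\delta\in(0,1]$; for $S=1$ or $\delta=0$, the bound of \cite{Vural} is infinite. Define
\[
L=\ln\frac{eK(T-1)}{S-1},\qquad \Lambda=\ln\frac{eK(T-1)}{(S-1)\delta}.
\]

\begin{theorem}\label{thm:main}
Run Exp3.MSP with
\[
\beta=\frac{S-1}{T-1},\qquad \gamma=\sqrt{\frac{SKL}{mT}},\qquad b=\sqrt{\frac{mS\Lambda}{KT}},
\]
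playing arbitrarily if $\gamma\ge1$. With probability at least $1-\frac{S-1}{e(T-1)}\delta$,
\begin{align}
R_S(T)&\le3\sqrt{mSKTL}+2\sqrt{mSKT\Lambda}\label{eq:main}\\
&\le5\sqrt{mSKT\Lambda}.\nonumber
\end{align}
\end{theorem}
\begin{proof}
Given in Appendix \ref{appc}.
\end{proof}

The bound of \cite[Theorem IV.1]{Vural} is
\begin{equation}\label{eq:old}
6\sqrt{mSKT\Lambda}+mS\Lambda,
\end{equation}
at the same confidence level and under the assumption $T\ge mS\Lambda/((e-2)K)$. It follows at once from \eqref{eq:main}.

\begin{remark}
Vural et al.\ first state \eqref{eq:old} for Exp4.MP with one expert per path, following Vovk \cite{Vovk}. That algorithm differs from Algorithm \ref{alg} only in taking $v_j(t)$ proportional to
\[
u_j(t)=\sum_{s\in[K]^t:\,s_t=j}\frac1K\prod_{\tau<t}e^{\eta g_{s_\tau}(\tau)}P(s_\tau,s_{\tau+1}).
\]
Here $u_j(1)=1/K$ and $u_j(t+1)=\sum_i u_i(t)e^{\eta g_i(t)}P(i,j)$, which is \eqref{eq:update} without the normalization. The two algorithms thus coincide, as \cite[Theorem IV.2]{Vural} asserts, and Theorem \ref{thm:main} covers both.
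\end{remark}

Our formulas for the parameters are those printed in \cite{Vural}, except that the exploration rate appears there as $\gamma_0=\sqrt{KL/(mT)}$. This is evidently a misprint. The proof in \cite{Vural} ends with the regret bound
\[
2\gamma mT+2KSL/\gamma+2\sqrt{mSKT\Lambda}+mS\Lambda,
\]
and \eqref{eq:old} comes from its minimizer, which is the $\gamma$ of Theorem \ref{thm:main}. The following result, which the main proof does not use, shows that no argument can justify $\gamma_0$.

\begin{proposition}\label{prop:misprint}
With $\gamma_0$ in place of $\gamma$, there are games satisfying the assumptions of \cite[Theorem IV.1]{Vural} in which the regret exceeds \eqref{eq:old} with probability at least $1/3$, although $\frac{S-1}{e(T-1)}\delta<10^{-5}$.
\end{proposition}
\begin{proof}
Given in Appendix \ref{appd}.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}
We gave a direct proof of the tracking bound for \textit{Exp3.MSP}. The exploration term in \eqref{eq:floor} bounds the growth of the weights by the gain actually collected, plus a fixed amount per round, for every outcome of the draws. Randomness then matters only in checking that the estimates are optimistic along each path. Since a path visits one arm per round, the proof applies to any sampling rule with the right marginals, however the played arms are correlated.

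\appendices
\section{}\label{appa}
\subsection{Dependent Rounding}
Given $p\in[0,1]^K$ with $\sum_jp_j=m$, DepRound \cite{Gandhi} returns in $O(K)$ time a random set $U$ of size $m$ with $\Pr[j\in U]=p_j$ for all $j$. No other property of it is used.

\subsection{Arm Capping}
The weights stay positive under \eqref{eq:update}. The continuous function $\alpha\mapsto\alpha/\sum_j\min\{v_j(t),\alpha\}$ equals $1/K<\theta$ for small $\alpha>0$, and equals $\max_jv_j(t)$ at $\alpha=\max_jv_j(t)$. Hence $\alpha_t$ exists. Its equation is linear between consecutive weights, so sorting finds it in $O(K\log K)$ time. Whether or not capping occurs, $v'_j(t)/\sum_lv'_l(t)\le\theta$, so $0<p_j(t)\le1$, and clearly $\sum_jp_j(t)=m$. The update \eqref{eq:update} takes $O(K)$ time and space, because $P$ is constant off the diagonal.

\section{}\label{appb}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
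Let $y_j(t)=\ind_{j\notin U_0(t)}\,x_j(t)$. The array $x-y$ is nonnegative and supported on the capped arms, all of which the learner plays by \eqref{eq:capped}. Hence, for every strategy $M$,
\begin{equation}\label{eq:reduce}
x[M]-x[U]\le y[M]-y[U].
\end{equation}
We compare both terms on the right with $\Phi=\frac1\eta\sum_t\ln Z_t$. Within a single round we omit the argument $t$.

\emph{Step 1: the learner.} For $j\notin U_0$, let $z=\eta g_j\ge0$. Then $p_jz=\eta(y_j\ind_{j\in U}+b)\le2\eta$, so \eqref{eq:floor} gives $(1-\gamma)mv_j\le p_j(1-z)$. By \eqref{eq:key},
\begin{align*}
(1-\gamma)m\,v_j(e^{\eta g_j}-1)&\le p_j(1-z)(e^z-1)\\
&\le p_jz=\eta(y_j\ind_{j\in U}+b).
\end{align*}
Capped arms have $g_j=0$, so $\ln Z_t\le Z_t-1=\sum_{j\notin U_0}v_j(e^{\eta g_j}-1)$. Summing over arms and rounds gives
\begin{equation}\label{eq:learner}
(1-\gamma)m\,\Phi\le y[U]+bKT.
\end{equation}

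\emph{Step 2: one path.} Keeping one term of each sum in \eqref{eq:update}, we have, for any path $s$ and $t<T$,
\begin{align*}
Z_t\,v_{s_{t+1}}(t+1)&\ge v_{s_t}(t)\,e^{\eta g_{s_t}(t)}P(s_t,s_{t+1}),\\
Z_T&\ge v_{s_T}(T)\,e^{\eta g_{s_T}(T)}.
\end{align*}
The product of these $T$ inequalities telescopes to
\begin{equation}\label{eq:path}
\pi(s)\,e^{\eta g[s]}\le e^{\eta\Phi}.
\end{equation}

\emph{Step 3: optimism.} We have $\E_t\hat x_j=x_j$ and $\E_t\hat x_j^2\le1/p_j$. Since $e^{-a}\le1-a+a^2$ for $a\ge0$,
\[
\E_t\,e^{-b\hat x_j}\le1-bx_j+b^2/p_j\le e^{-bx_j+b^2/p_j}.
\]
For $j\notin U_0$, this says that $\E_t\,e^{b(y_j-g_j)}\le1$. The same holds for $j\in U_0$, where $y_j=g_j=0$. Conditioning round by round gives $\E\,e^{b(y[s]-g[s])}\le1$ for each fixed path $s$. By Markov's inequality, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:event}
\sum_{s\in[K]^T}\pi(s)\,e^{b(y[s]-g[s])}\le\frac1\varepsilon .
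\end{equation}

On this event, \eqref{eq:path} and \eqref{eq:event} show that every path with $\pi(s)\ge e^{-C}$ satisfies
\[
y[s]\le\Phi+D,\qquad D=\frac C\eta+\frac{C+\ln(1/\varepsilon)}b\ge0.
\]
Add this over the $m$ paths of $M$, multiply by $1-\gamma$, and apply \eqref{eq:learner}:
\[
(1-\gamma)\,y[M]\le y[U]+bKT+mD.
\]
Now \eqref{eq:reduce}, $y[M]\le mT$ and $m/\eta=2K/\gamma$ give \eqref{eq:general}.
\end{proof}

\section{}\label{appc}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The right side of \eqref{eq:main} equals $3\gamma mT+2bKT$. The regret never exceeds $mT$, so we may assume that $\gamma<1/3$ and $b<1/2$. Then $\beta\le S/T\le\gamma^2<1/2$, and in particular $\beta/K\le1-\beta$. A path with at most $S-1$ switches therefore has
\[
\pi(s)\ge\frac1K\Big(\frac\beta K\Big)^{S-1}(1-\beta)^{T-S}\ge\frac1K\Big(\frac{\beta}{eK}\Big)^{S-1},
\]
because $(1-\beta)^{-(T-S)}=(1+\frac{S-1}{T-S})^{T-S}\le e^{S-1}$. Apply Theorem \ref{thm:general} with $C=\ln K+(S-1)L$ and $\varepsilon=\beta\delta/e$. We have $C\le SL$ and $C+\ln(1/\varepsilon)=(S-1)L+\Lambda\le S\Lambda$. Thus, with probability at least $1-\varepsilon$,
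\begin{align*}
R_S(T)&\le\gamma mT+\frac{2KSL}\gamma+bKT+\frac{mS\Lambda}b\\
&=3\gamma mT+2bKT.\qedhere
\end{align*}
\end{proof}

\section{}\label{appd}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:misprint}}]
Take $K=2$, $m=1$, $\delta=1$, $n=10^5$ and $T=n(S-1)+1$, and let $S\to\infty$. Alternate the gain vectors $(1,0)$ and $(0,1)$ in blocks of $n$ rounds, with a last block of one round. The best strategy has $S$ segments and gains $T$. Here $\beta=1/n$ and $L=\Lambda=\ln(2en)<14$. For large $S$, the assumption on $T$ holds, $b\le1$, and \eqref{eq:old} is less than $T/5$, since its ratio to $T$ tends to $6\sqrt{2L/n}+L/n<0.11$. On the other hand, $\eta=\gamma_0/4\to0$.

No arm is capped, because $\theta>1$. By \eqref{eq:update}, $v_j(t)\ge1/n$, so $p_j(t)\ge1/n$ and $0\le g_j(t)\le2n$. The exponential reweighting thus changes $\ln(v_1/v_2)$ by at most $2n\eta$. As the logistic function is $\frac14$-Lipschitz, it changes the normalized weight $v_1$ by at most $n\eta/2$. Applying $P$ then multiplies $v_1-\frac12$ by $1-2/n$. By induction on $t$,
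\[
|p_1(t)-\tfrac12|\le|v_1(t)-\tfrac12|\le n^2\eta/4 .
\]
The right side tends to zero, so $\E\,x[U]=T/2+o(T)$. Markov's inequality gives $\Pr[x[U]\ge4T/5]\le5/8+o(1)$. Hence, for large $S$, the regret exceeds $T/5$ with probability at least $1/3$.
\end{proof}

\end{document}
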